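# The Optimal Tracking Rate of Oracle-free Learning in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In sandbox learning (Zaman et al., 2023), one agent learns the Boltzmann equilibrium of a Mean-Field Game (MFG) along a single sample path, feeding its own estimate of the mean-field to the environment. Its iterates are $\epsilon$-accurate on average after $\mathcal O(\epsilon^{-4})$ steps. We determine the best possible guarantee of this kind. Suppose the game has $A$ actions, discount factor $\rho$, contraction modulus $d$, and equilibrium mass at least $\sigma\ge0$ on every state. Up to factors polynomial in the number of states and in $\log(1/\epsilon)$, the minimax number of steps is

$$
\epsilon^{-2}\max\{\epsilon,\sigma\}^{-\alpha},\qquad \alpha=\max\Big\{0,\ \frac{\log(A\rho^2d)}{\log(A/d)}\Big\}. \tag{1}
$$

Without a coverage assumption, the optimal exponent is therefore $2$ when $A\rho^2d\le1$, and otherwise lies strictly between $2$ and $3$. The lower bound holds for all algorithms, on communicating games with logarithmically many states.

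## 1 INTRODUCTION

An MFG replaces a large population of interacting agents by one generic agent and a state distribution, the mean-field. Early learning algorithms for MFGs relied on an oracle that simulates the population (Guo et al., 2019; Cui and Koeppl, 2021). Zaman et al. (2023) removed the oracle. Their agent acts in a *sandbox*, where transitions and rewards are generated under its current estimate of the mean-field, and its state is never reset.

Their main theorem bounds the average error of the mean-fields and policies that the agent uses while learning. We call this a *tracking* guarantee. It requires $\mathcal O(\epsilon^{-4})$ steps, with a constant that depends on how easily the least accessible state is reached. This leaves the following question.

> *How fast can the iterates of a sandbox learner approach the equilibrium, and how much must rarely visited states cost?*

The answer is (1). It comes from a mismatch in the definition of the equilibrium. The population follows a softmax policy, but the $Q$-function inside the softmax is that of the greedy policy. A state that the population rarely visits can therefore have a much larger effect on the equilibrium than its mass suggests. To sample that state often enough, the learner must play away from the equilibrium.

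### 1.1 Main Results

1. **Lower bound.** Every learner needs the number of steps in (1), even if only its mean-field error is counted (Theorem 1(a)). In the hard games, informative transitions lead to a trap. The agent can leave the trap quickly only by feeding the sandbox a wrong mean-field.
2. **Fast mixing does not help.** If policy error is counted too, the same bound holds on games that mix in $\mathcal O(1/(1-d))$ steps under every policy (Theorem 1(b)).
3. **An influence inequality.** In every contractive Lipschitz game, a state of mass $m$ has discounted greedy occupancy at most about $m^{(1-\alpha)/2}$ (Lemma 3). The hard games attain this bound.
4. **Matching upper bound.** An algorithm built on this inequality attains (1), with no communication or mixing assumption (Theorem 2).

All proofs are in the Appendix.

### 1.2 Relevant Literature

The closest work is **Zaman et al. (2023)**, whose protocol, equilibrium and contraction assumption we adopt. **Zhang et al. (2024, 2025)** obtain rates of order $\epsilon^{-2}$ for one online agent, and Yardim et al. (2023) do so for many agents learning together. Zeng et al. (2025) replace contraction by a herding condition. These settings differ in detail, and each bound depends on mixing or coverage constants.

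| | Steps, up to logarithms | Needs mixing or coverage? | Matching lower bound? |
|---|---|---|---|
| Zaman et al. (2023) | $\epsilon^{-4}$ | yes | no |
| Yardim et al. (2023) | $\epsilon^{-2}$ per agent | yes | no |
| Zhang et al. (2024, 2025) | $\epsilon^{-2}$ | yes | no |
| Zeng et al. (2025) | $\epsilon^{-4}$ | yes | no |
| This paper | $\epsilon^{-2}\max\{\epsilon,\sigma\}^{-\alpha}$ | no | yes |

Sarkar and Aggarwal (2026) show that $\epsilon^{-2}$ is optimal for fixed-point problems driven by a Markov chain that the learner does not control. Yardim et al. (2024) prove computational hardness for general stationary MFGs. We know of no earlier lower bound above $\epsilon^{-2}$ for contractive sandbox learning.

Several ingredients come from elsewhere.

- A related threshold, $A\rho^2=1$, appears in open-loop planning (Bubeck and Munos, 2010). There it comes from an exponentially large search tree, whereas our games have very few states.
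- Our construction contains a combination lock (Koenig and Simmons, 1993). Charging for informative observations is familiar from partial monitoring (Cesa-Bianchi et al., 2006).
- The algorithm uses pessimistic value estimates (Rashidinejad et al., 2021) and the regret bound of Jin et al. (2018). It avoids resets by keeping one learner per starting state, a device of Rivest and Schapire (1993).

## 2 FORMULATION & BACKGROUND

A game has a finite state space $\mathcal S$ and an action space $\mathcal A$ of size $A\ge2$. For each mean-field $\mu\in\mathcal P(\mathcal S)$ it has transitions $P(\cdot|s,a,\mu)$ and rewards $R(s,a,\mu)\in[0,1]$. The discount factor is $\rho\in(0,1)$, and $\bar V=1/(1-\rho)$.

Distributions are row vectors, $e_s$ is a point mass, $\|\cdot\|$ is the $\ell_1$ norm, and $x\vee y=\max\{x,y\}$. A policy maps $\mathcal S$ to $\mathcal P(\mathcal A)$. We compare policies by

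$$
\|\pi-\pi'\|_{TV}=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|,\qquad \|\pi-\pi'\|_\mu=\sum_s\mu(s)\|\pi(\cdot|s)-\pi'(\cdot|s)\|.
$$

Let $Q_\mu$ be the optimal $Q$-function when $\mu$ is held fixed, and let $P_{\pi,\mu}$ be the transition matrix under $\pi$ and $\mu$. For $\lambda>0$, the optimality and consistency operators are

$$
\Gamma_1^\lambda(\mu)=\pi_\mu,\quad \pi_\mu(a|s)\propto e^{\lambda Q_\mu(s,a)},\qquad \Gamma_2(\pi,\mu)=\mu P_{\pi,\mu}.
$$

The softmax is $2\lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. On values in $[0,\bar V]$, it gives every action probability at least $p_0=e^{-\lambda\bar V}/A$.

**Assumption 1 (Contraction).** There are $d_1,d_2,d_3\ge0$ with $d_1d_2+d_3\le d$, where $d\in(0,1)$, such that for all arguments

$$
\begin{aligned}
\|\pi_\mu-\pi_{\mu'}\|_{TV}&\le d_1\|\mu-\mu'\|,\\
\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi',\mu)\|&\le d_2\|\pi-\pi'\|_{TV},\\
\|\Gamma_2(\pi,\mu)-\Gamma_2(\pi,\mu')\|&\le d_3\|\mu-\mu'\|.
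\end{aligned}
$$

The map $\Gamma(\mu)=\Gamma_2(\pi_\mu,\mu)$ is then a $d$-contraction. Its fixed point $\mu^*$ and the policy $\pi^*=\pi_{\mu^*}$ form the Boltzmann equilibrium. Zaman et al. also require a Lipschitz kernel, and we name the constant.

**Assumption 2 (Lipschitz continuity).** We have $d_1\le L$ and $\|P(\cdot|s,a,\mu)-P(\cdot|s,a,\mu')\|\le L\|\mu-\mu'\|$.

Fix $(A,\rho,\lambda,d,L)$. The letters $c,C$ denote positive constants that depend only on these parameters. Let $\mathcal G(S,\sigma)$ be the class of games with at most $S$ states that satisfy both assumptions and $\min_s\mu^*(s)\ge\sigma$. The initial state is arbitrary, and $\sigma=0$ is allowed.

A *sandbox learner* knows the state and action spaces and the parameters of the class. At time $t$ it uses its history, including $s_t$, to choose a mean-field $\mu_t$ and an action distribution $\pi_t$. It draws $a_t\sim\pi_t$ and observes $R(s_t,a_t,\mu_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t,\mu_t)$. It may be randomized and has unlimited computation.

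**Definition 1 (Tracking complexity).** Define the cumulative losses

$$
\mathcal R^\mu_T=\mathbb E\sum_{t=1}^T\|\mu_t-\mu^*\|,\qquad 
\mathcal R_T=\mathcal R^\mu_T+\mathbb E\sum_{t=1}^T\|\pi_t-\pi^*(\cdot|s_t)\|.
$$

Let $N(\epsilon)$ be the least $T\ge1$ for which some learner has $\mathcal R_T\le\epsilon T$ on all of $\mathcal G(S,\sigma)$. Define $N_\mu(\epsilon)\le N(\epsilon)$ in the same way from $\mathcal R^\mu_T$.

We charge policy error at the visited state, whereas Zaman et al. take the maximum over all states. Our lower bounds therefore apply to their criterion too. Our upper bound does not control that maximum, since the class allows states that are almost impossible to reach.

## 3 HARD GAMES & A TRACKING ALGORITHM

### 3.1 A lock followed by a trap

The game $\mathsf G(k,\vartheta,\eta)$ has parameters $k\ge2$, $\vartheta\in[1/2,3/4]$ and $\eta\in(0,1]$. Its states are $0,1,\dots,k$ and a trap $z$. The agent starts at $0$. One action is called $a^+$. The kernel is

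$$
P(\cdot|s,a,\mu)=d\,K(\cdot|s,a)+(1-d)\big[\eta\,\upsilon+(1-\eta)W_\mu(s,\cdot)\big],\qquad \upsilon=\tfrac12(e_0+e_z).
$$

The kernel $K$ is the lock:

- At $i\le k-2$, action $a^+$ leads to $i+1$.
- At $k-1$, action $a^+$ leads to $k$ with probability $\vartheta$, and otherwise to $0$.
- At $i\le k-1$, every other action leads to $0$.
- At $k$ and at $z$, every action leads to $z$.

The kernel $W_\mu$ always leads to $0$ or $z$. With $m=\mu(z)$ and $0/0=0$,

$$
W_\mu(z,0)=\frac{(m-1/2)_+}{m},\qquad W_\mu(s,z)=\frac{(1/2-m)_+}{1-m}\quad(s\ne z).
$$

So $W_\mu$ restores the mass of the trap to exactly $1/2$, while moving as few agents into or out of it as possible. The population equilibrates quickly, but near the equilibrium an individual agent in the trap can stay there for a long time.

The reward is $1$ minus a cost. The cost is $1$ at state $k$. It is $(\rho d)^{k-i}$ for actions $a\ne a^+$ at states $1\le i\le k-1$. All other costs are zero.

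### 3.2 The tracking algorithm

The algorithm learns common states from long runs near the equilibrium. It explores deliberately only after reaching a rare state.

Let $b$ be a large absolute constant. Let $C_H$ be a large constant, chosen after $b$, that depends on $(A,\rho,\lambda,d,L)$. For a target $\epsilon\le1/2$, set

$$
H=\lceil C_H\log(2S/\epsilon)\rceil,\quad \theta=\frac1{SH^2},\quad \kappa=\frac{1+d}2,\quad r_i=2\kappa^i,\quad I=\min\{i:r_i\le\epsilon\theta^2\}.
$$

For a mean-field $\mu$ and an accuracy $r$, define

$$
\tau=\frac r{\theta^2},\quad U=\{s:\mu(s)<\tau\},\quad M=\lfloor1/\tau\rfloor,\quad n=\big\lceil (SH)^b\,r^{-1}(r\vee\sigma)^{-\alpha}\big\rceil. \tag{2}
$$

We first describe one *copy* of the algorithm. All of its episodes start at a fixed root state $x$.

**Algorithm 1.** Set $\mu^0=e_x$ and let $\pi^0$ be uniform. In stage $i=0,\dots,I-1$, put $(\mu,\pi,r)=(\mu^i,\pi^i,r_i)$ and use (2). Each episode of the stage begins with the $i$-step *prefix*

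$$
(\mu^0,\pi^1),\ (\mu^1,\pi^2),\ \dots,\ (\mu^{i-1},\pi^i),
$$

which plays each pair for one step. After the prefix, the episode uses the mean-field $\mu$.

1. **Runs.** In each of $n$ episodes, follow $\pi$ for $M$ steps.
2. **Probes.** For each $(u,a)\in U\times\mathcal A$, perform $n$ episodes as follows. Follow $\pi$ until the state is $u$ or $M$ steps have passed. If the state is then $u$, play a *probe*: action $a$, followed by $H-1$ actions chosen by the algorithm of Jin et al. (2018), with reward $\rho^{h-1}R$ at step $h$. Use a separate instance for each $(u,a)$, restarted on blocks of $1,2,4,\dots$ probes.
3. **Kernel estimate.** Suppose $(s,a)$ was played $j$ times after the prefixes of this stage, with empirical next-state law $\hat P$. Set $\underline P(s'|s,a)=(\hat P(s')-H/\sqrt j)_+$, or $0$ if $j=0$.
4. **Values on $U$.** Suppose the last completed block for $(u,a)$ has $m$ probes and mean return $\hat Q$. Set $\underline Q(u,a)=(\hat Q-SH^4/\sqrt m)_+$, or $0$ if there was no probe.
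5. **Values off $U$.** With the values on $U$ fixed, and unobserved rewards set to $0$, solve
$$
\underline Q(v,a)=R(v,a,\mu)+\rho\sum_s\underline P(s|v,a)\max_{a'}\underline Q(s,a'),\qquad v\notin U.
$$
6. **Update.** Set $\pi^{i+1}=\mathrm{softmax}_\lambda(\underline Q)$ and $\underline\mu=\sum_{s,a}\mu(s)\pi^{i+1}(a|s)\underline P(\cdot|s,a)$. Set $\mu^{i+1}=\underline\mu/\|\underline\mu\|$, or keep $\mu$ if $\underline\mu=0$.

**Running on one path.** Keep one copy for each root $x\in\mathcal S$. Initially, and whenever an episode ends, run the next episode of the copy rooted at the current state. As soon as some copy finishes, play its pair $(\mu^I,\pi^I)$ forever.

## 4 FINITE TIME BOUNDS FOR TRACKING

We first check that the hard games belong to the class and locate their equilibria. Write $q_k=(d/A)^k$.

**Lemma 1 (Hard games).** The game $\mathsf G(k,\vartheta,\eta)$ satisfies Assumption 1 with $d_1=0$. Its kernel is $2(1-d)(1-\eta)$-Lipschitz in $\mu$, and it is communicating and aperiodic under every $\mu$. There are positive constants $c_0\le1$, $c_1$ and $C$, independent of $(k,\vartheta,\eta)$, such that

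$$
\min_s\mu^*(s)\ge c_0q_k,\qquad \prod_{i=0}^{k-1}d\,\pi^*(a^+|i)\le Cq_k,\qquad 0\le\mu^*(z)-\tfrac12\le Cq_k,
$$

and $\|\mu^*_\vartheta-\mu^*_{\vartheta'}\|\ge c_1(\rho d)^k|\vartheta-\vartheta'|$.

The end of the lock thus has mass of order $(d/A)^k$, but its effect on the equilibrium is at least of order $(\rho d)^k$. A learner needs about $(\rho d)^{2k}/\epsilon^2$ samples from it. An accurate learner can collect them only at rate $\mathcal O(q_k+\epsilon)$. Choosing $q_k$ near $\epsilon\vee\sigma$ gives the lower bound.

**Theorem 1 (Lower bound).** There are $c,C>0$ such that the following holds whenever $\epsilon>0$, $\epsilon\vee\sigma\le c$ and $S\ge C\log(1/(\epsilon\vee\sigma))$.

(a) If $L\ge2(1-d)$, then $N_\mu(\epsilon)\ge c\,\epsilon^{-2}(\epsilon\vee\sigma)^{-\alpha}$.

(b) For every $L\ge0$, $N(\epsilon)\ge c\,\epsilon^{-2}(\epsilon\vee\sigma)^{-\alpha}$. This holds even for games with $P(\cdot|s,a,\mu)\ge(1-d)\upsilon$ for one fixed distribution $\upsilon$.

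Each bound is witnessed by two communicating games that have the same rewards and differ in the transitions of one state-action pair.

We now show that no game is much harder. The first step is that contraction prevents any action from entering a set of small mass with probability much above $d$. Below, $X\lesssim Y$ means $X\le(SH)^{c'}Y$ for an absolute constant $c'$ that does not depend on $b$.

**Lemma 2 (Entering rare states).** Suppose $\|\mu-\mu^*\|\le r\le\theta^2$, and let $B=\{s:\mu(s)<\theta\}$. Then for all $s$ and $a$,

$$
P(B|s,a,\mu)\le d+C/H\le\kappa.
$$

A greedy path of length $j$ through rare states therefore has probability $\mathcal O(d^j)$ for $j\le H$. It is also at most $A^j$ times as likely as under the softmax policy. Interpolating between these two bounds produces $\alpha$.

**Lemma 3 (Influence inequality).** Suppose $\|\mu-\mu^*\|\le r\le\theta^2$. Let $g$ be a deterministic greedy policy for $Q_\mu$, and put $G=P_{g,\mu}$ and $\Pi=P_{\pi_\mu,\mu}$. For every $v\notin U$,

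$$
w(v):=\sum_{k<H}\rho^k(\mu\Pi G^k)(v)\lesssim\mu(v)^{(1-\alpha)/2}.
$$

Call $(\mu,\pi)$ *$r$-accurate* if $\|\mu-\mu^*\|\le r$, $\|\pi-\pi_\mu\|_\mu\le(10+4L)r$, and $\pi\ge p_0$ entrywise. The chain of an accurate pair need not mix, as the trap shows. The next lemma takes the place of mixing.

**Lemma 4 (Stability).** Let $(\mu,\pi)$ be $r$-accurate with $r\le\theta^2$, and let $F=P_{\pi,\mu}$.

(i) For $v\notin U$ and $t\le M$, we have $(\mu F^t)(v)\ge\mu(v)/2$.

(ii) For every distribution $\nu$ and every $t\ge0$, we have $\|(\nu F^t-\mu/\theta)_+\|\le\kappa^t+Cr/\theta$.

(iii) If the learner keeps playing $(\mu,\pi)$ from any state, its expected loss $t$ steps later is at most $2\kappa^t+Cr/\theta$.

**Lemma 5 (Progress of one copy).** With probability at least $1-He^{-H}$, the pair $(\mu^i,\pi^i)$ is $r_i$-accurate for every $i\le I$.

By Lemma 4(iii), even a long episode then costs only $\mathcal O(H)$ in expectation. The total loss is governed by the number of episodes.

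**Theorem 2 (Upper bound).** There is an absolute constant $b'$ such that, for every $\epsilon\le1/2$, every game in $\mathcal G(S,\sigma)$ and every $T$, the single-path algorithm satisfies

$$
\mathcal R_T\le\frac{\epsilon T}{2}+C\big(S\log(2S/\epsilon)\big)^{b'}\epsilon^{-1}(\epsilon\vee\sigma)^{-\alpha}.
$$

**Corollary 1.** In the range of Theorem 1, $N(\epsilon)$ equals (1) up to a factor polynomial in $S$ and $\log(1/\epsilon)$. For $\sigma=0$, the infimum of the exponents $p$ that admit a guarantee $N(\epsilon)\le\mathrm{poly}(S)\,\epsilon^{-p}$ is

$$
2+\alpha=\max\Big\{2,\ 3-\frac{2\log(1/(\rho d))}{\log(A/d)}\Big\}.
$$

Both statements also hold for $N_\mu$ when $L\ge2(1-d)$.

For example, take $A=4$ and $\rho=0.7$, the values in the experiments of Zaman et al. The optimal exponent is $2$ for $d\le0.51$, and about $2.38$ for $d=0.9$. With $A=4$ and $\rho=d=0.99$ it is about $2.97$.

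The result also applies when the state space stays fixed as $\epsilon\to0$. For $\epsilon\le\sigma$ the complexity is $\epsilon^{-2}\sigma^{-\alpha}$. The optimal dependence on coverage is thus a fractional power of $1/\sigma$, and that power is zero exactly when $A\rho^2d\le1$.

## 5 CONCLUSION & FUTURE WORK

The exponent $4$ in the tracking guarantee of sandbox learning can be lowered to $2+\alpha<3$, and no further without a coverage constant. The lower bound concerns the iterates played in the sandbox. We do not claim it for a learner judged only on a final output.

We have not optimized the dependence on $S$ or the constants. The mean-field-only problem with $L<2(1-d)$ remains open, as does whether a model-free algorithm can attain (1).

# Appendix

## A Proofs of Results in Section 4

### A.1 Proof of Lemma 1

We compute the two operators explicitly and then solve for the equilibrium.

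*Consistency operator.* For every $\mu$,

$$
(\mu W_\mu)(z)=m-(m-\tfrac12)_++(\tfrac12-m)_+=\tfrac12.
$$

Hence $\mu W_\mu=\upsilon$. Writing $K_\pi$ for the matrix of $K$ under $\pi$,

$$
\Gamma_2(\pi,\mu)=d\,\mu K_\pi+(1-d)\upsilon. \tag{3}
$$

We may therefore take $d_2=d_3=d$.

The entries of $W_\mu$ are $2$-Lipschitz in $m$. Each row has at most two nonzero entries, and $2|m-m'|\le\|\mu-\mu'\|$. This gives the stated Lipschitz constant.

Since $\eta>0$, every state, including $0$, leads to $0$ in one step with positive probability. Every state is reachable from $0$ using $a^+$. So any state can be reached from any other in exactly $t$ steps, for all $t\ge k+1$.

*Optimality operator.* Let $J=\bar V-Q_\mu$ be the optimal discounted cost. From $0$ or $z$, avoiding $a^+$ keeps the agent in $\{0,z\}$ at zero cost. Thus $J(z,\cdot)=0$, $J(0,a)=0$ for $a\ne a^+$, and $J(k,\cdot)=1$. Backward induction, using $\vartheta<1$, gives

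$$
J(i,a^+)=\vartheta(\rho d)^{k-i}\quad(0\le i<k),\qquad J(i,a)=(\rho d)^{k-i}\quad(1\le i<k,\ a\ne a^+).
$$

None of these values depends on $\mu$, so $d_1=0$. They also give

$$
\pi^*(a^+|0)=\frac1{1+(A-1)e^{\lambda\vartheta(\rho d)^k}}\in\Big[\frac{e^{-\lambda}}A,\frac1A\Big],\qquad 
\frac1A\le\pi^*(a^+|i)\le\frac{e^{\lambda(\rho d)^{k-i}}}A\quad(1\le i<k).
$$

The product in the lemma is therefore at most $e^{\lambda/(1-\rho d)}q_k$.

*Equilibrium.* By (3), $\mu^*(0)\ge(1-d)/2$ and $\mu^*(i+1)=d\,\pi^*(a^+|i)\mu^*(i)$, with an extra factor $\vartheta$ when $i=k-1$. Also by (3),

$$
\mu^*(z)=\frac12+\frac d{1-d}\,\mu^*(k).
$$

The mass bounds follow, with $c_0=(1-d)e^{-\lambda}/4$.

Finally, the ratio $\mu^*(1)/\mu^*(0)=d\,\pi^*(a^+|0)$ is monotone in $\vartheta$. Its derivative has magnitude at least $d\lambda(\rho d)^ke^{-\lambda}/(2A)$. The ratio is at most $1$ and its denominator is at least $(1-d)/2$. It therefore changes by at most $2\|\mu^*_\vartheta-\mu^*_{\vartheta'}\|/(1-d)$ between $\vartheta$ and $\vartheta'$. This proves the last claim. ∎

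### A.2 Proof of Theorem 1

We bound the number of informative transitions from below by a testing argument, and from above by the learner's loss.

If $\alpha>0$, let $k$ be the largest integer with $c_0q_k\ge\epsilon\vee\sigma$. If $\alpha=0$, let $k=2$. When $\epsilon\vee\sigma$ is small enough, both choices give $k\ge2$, $k+2\le S$ and $c_0q_k\ge\epsilon\vee\sigma$. Put

$$
\Delta=\frac{16\epsilon}{c_1(\rho d)^k}.
$$

For $\alpha>0$ we have $(\rho d)^{2k}=q_k^{1-\alpha}\ge\epsilon$. So in both cases $\Delta^2\le C\epsilon$, and we may assume that $\Delta$ is below any fixed constant.

Consider the two games with $\vartheta=1/2$ and $\vartheta=1/2+\Delta$. Take $\eta=q_k$ for part (a) and $\eta=1$ for part (b). By Lemma 1, they belong to the respective classes. Suppose a learner has loss at most $\epsilon T$ on both, where the loss is $\mathcal R^\mu_T$ in (a) and $\mathcal R_T$ in (b).

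Let $X$ count the times $t\le T$ with $(s_t,a_t)=(k-1,a^+)$. Expectations of counts below refer to the game with $\vartheta=1/2$.

*Many informative steps are needed.* In each game, $\bar\mu=T^{-1}\sum_t\mu_t$ has expected error at most $\epsilon$. The two equilibria are at least $16\epsilon$ apart. By Markov's inequality, choosing the equilibrium nearer to $\bar\mu$ errs with probability at most $1/8$ in each game. The two laws of the history are therefore at total variation distance at least $3/4$. By Pinsker's inequality, their relative entropy is at least $1$.

The games differ only at $(k-1,a^+)$. By convexity, each use of this pair contributes at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the relative entropy. The chain rule gives

$$
4\Delta^2\,\mathbb EX\ge1. \tag{4}
$$

*Few informative steps are available.* We claim that

$$
\mathbb EX\le C\big(1+(q_k+\epsilon)T\big). \tag{5}
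$$

For (a), a step counted by $X$ is followed by the states $k,z$ with conditional probability at least $d^2/2$, whatever the learner does. The expected number of entries into $z$ during the first $T$ transitions is thus at least $(d^2/2)(\mathbb EX-1)$.

The number of entries exceeds the number of exits by at most one. By Lemma 1, the conditional probability of an exit at time $t$ is at most

$$
\eta+2\big(\mu_t(z)-\tfrac12\big)_+\le Cq_k+\|\mu_t-\mu^*\|.
$$

Summing over $t$ proves (5).

For (b), let $x_i$ be the expected number of plays of $(i,a^+)$. Let $\ell_i$ be the expected policy loss incurred at $i$. Then

$$
x_0\le\pi^*(a^+|0)T+\ell_0,\qquad x_i\le d\,\pi^*(a^+|i)\,x_{i-1}+\ell_i\quad(1\le i<k).
$$

Iterating and using Lemma 1 gives $x_{k-1}\le Cq_kT+\sum_i\ell_i\le Cq_kT+\epsilon T$. This proves (5).

*Conclusion.* Since $\epsilon\le q_k$ and $\Delta$ is small, (4) and (5) imply

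$$
T\ge\frac c{\Delta^2q_k}\ge c'\epsilon^{-2}(A\rho^2d)^k.
$$

If $\alpha=0$, the last factor is a constant. If $\alpha>0$, it equals $q_k^{-\alpha}$, and $q_k\le C(\epsilon\vee\sigma)$ by the maximality of $k$. ∎

### A.3 Proof of Lemma 2

From here on, $C_H$ is large enough that $H$ exceeds every fixed constant that we use, and that

$$
I\le H,\qquad \xi:=\rho^H\bar V\le\epsilon\theta^2/H,\qquad SHe^{-H}\le\epsilon/16. \tag{6}
$$

We also use repeatedly that $\|\mu-\mu^*\|\le r$ implies $\|\Gamma(\mu)-\mu\|\le2r$.

The proof moves a small amount of mass to $s$ and applies the contraction. Let $\pi^a$ be the policy that always plays $a$. Since $\pi_\mu\ge p_0$,

$$
\Gamma_2(\pi^a,\mu)(B)\le\frac{\Gamma(\mu)(B)}{p_0}\le\frac{S\theta+2r}{p_0}\le\frac3{p_0H^2}.
$$

Let $\mu'=(1-1/H)\mu+e_s/H$, so that $\|\mu'-\mu\|\le2/H$. Two distributions differ on any set by at most half their $\ell_1$ distance. Assumptions 1 and 2 therefore give

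$$
\frac1H\Big(P(B|s,a,\mu)-\frac LH\Big)\le\Gamma_2(\pi^a,\mu')(B)\le\frac3{p_0H^2}+\frac dH.
$$

Multiplying by $H$ proves the lemma. ∎

### A.4 Proof of Lemma 3

We split each greedy path at its last visit outside $B$.

A greedy action has softmax probability at least $1/A$, so $G\le A\Pi$ entrywise. For $j\le H$ and $v\notin U$,

$$
(\mu\Pi^j)(v)\le\mu(v)+2jr\le3\mu(v).
$$

If $h\notin B$, then $e_h\le\mu/\theta$. Hence $G^j(h,v)\le3A^j\mu(v)/\theta$.

Let $X_0\sim\mu\Pi$, and let $(X_t)$ evolve by $G$. Fix $k<H$. Split the event $\{X_k=v\}$ into $k+2$ parts. In part $j\in\{0,\dots,k\}$, the last visit outside $B$ occurs at time $k-j$. In the remaining part, all of $X_0,\dots,X_k$ lie in $B$, and we assign it the index $j=k$.

By Lemma 2, a part with index $j$ has probability at most $(d+C/H)^j\le Cd^j$. By the preceding bounds, it also has probability at most $3A^j\mu(v)/\theta$. For the remaining part, this follows from $\mu\Pi G^k\le A^k\mu\Pi^{k+1}$.

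Put $\beta=(1-\alpha)/2\in(0,1/2]$. The definition of $\alpha$ gives

$$
(\rho\,d^{1-\beta}A^\beta)^2=A\rho^2d\,(A/d)^{-\alpha}\le1.
$$

Using $\min\{x,y\}\le x^{1-\beta}y^\beta$ and $j\le k$, we obtain

$$
\rho^k\min\{d^j,A^j\mu(v)\}\le(\rho\,d^{1-\beta}A^\beta)^j\mu(v)^\beta\le\mu(v)^\beta.
$$

Summing over the parts and over $k$ gives $w(v)\le CH^2\theta^{-1}\mu(v)^\beta$. ∎

### A.5 Proof of Lemma 4

In both (i) and (ii), the discrepancy is supported on $B$, where Lemma 2 makes it decay. Accuracy gives

$$
\|\mu F-\mu\|\le\|\pi-\pi_\mu\|_\mu+2r\le Cr.
$$

(i) For $t\le M$ we have $\|\mu F^t-\mu\|\le CMr\le C\theta^2\le\theta/4$. So $y_t=(\frac34\mu-\mu F^t)_+$ vanishes outside $B$. Moreover,

$$
\tfrac34\mu-\mu F^{t+1}=(\tfrac34\mu-\mu F^t)F+\tfrac34(\mu-\mu F).
$$

Take positive parts and sum over $B$. Lemma 2 gives $\|y_{t+1}\|\le\kappa\|y_t\|+Cr$ for $t<M$. Since $y_0=0$, we get $\|y_t\|\le Cr/(1-\kappa)\le\tau/4$. For $v\notin U$ it follows that

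$$
(\mu F^t)(v)\ge\tfrac34\mu(v)-\tau/4\ge\mu(v)/2.
$$

(ii) Now let $y_t=(\nu F^t-\mu/\theta)_+$. It vanishes outside $B$, because $\mu/\theta\ge1$ there. We have

$$
\nu F^{t+1}-\mu/\theta=(\nu F^t-\mu/\theta)F+(\mu F-\mu)/\theta.
$$

As before, $\|y_{t+1}\|\le\kappa\|y_t\|+Cr/\theta$. The claim follows from $\|y_0\|\le1$.

(iii) With $y_t$ as in (ii), the expected loss is at most $r+\|\pi-\pi^*\|_\mu/\theta+2\|y_t\|$. Finally, $\|\pi-\pi^*\|_\mu\le\|\pi-\pi_\mu\|_\mu+Lr\le Cr$. ∎

### A.6 Proof of Lemma 5

We use one external result.

> **Theorem (Jin et al., 2018, Theorem 1).** Consider an episodic MDP with $S$ states, $A$ actions and horizon $H$. Its transitions and its deterministic rewards in $[0,1]$ may depend on the step. For any $p\in(0,1)$, $Q$-learning with Hoeffding bonuses has regret $\mathcal O(\sqrt{H^5SAm\log(SAHm/p)})$ over $m$ episodes, with probability at least $1-p$.

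Let $\delta_i=(1-d)r_i/8$, so that $\sum_i\delta_i\le1/2$. Given the earlier stages, let $\nu^i$ be the law of the state at the end of the prefix of stage $i$. We prove by induction that

$$
(\mu^i,\pi^i)\text{ is }r_i\text{-accurate},\qquad \nu^i\ge\Big(1-\sum_{j<i}\delta_j\Big)\mu^i\ge\mu^i/2. \tag{7}
$$

This holds for $i=0$. Condition on the earlier stages, assume (7) for some $i<I$, and drop the index $i$. Write $Q=Q_\mu$ and $P(\cdot|s,a)=P(\cdot|s,a,\mu)$. Let $(\mu^+,\pi^+)$ be the output of the stage.

If $r>\theta^2$, then $U=\mathcal S$, and every statement below about a state $v\notin U$ is vacuous. Otherwise Lemmas 3 and 4 apply.

**Step 1: reaching the states.** By (7) and Lemma 4(i),

$$
(\nu F^t)(v)\ge\mu(v)/4\qquad(v\notin U,\ t\le M). \tag{8}
$$

For $u\in U$, let $p(u)$ be the probability that the chain $F$, started from $\nu$, visits $u$ at some time in $\{0,\dots,M\}$. Then $p(u)\ge\nu(u)\ge\mu(u)/2$.

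Fix $v\notin U$ and an action $a$. By (8), the expected number of visits to $u$ in this period is at least $M\mu(v)p_0P(u|v,a)/4$. By the Markov property and Lemma 4(ii), it is at most

$$
p(u)\sum_{t=0}^MF^t(u,u)\le p(u)\sum_{t=0}^M\Big(\frac\tau\theta+\kappa^t+\frac{Cr}\theta\Big)\le\frac{Cp(u)}\theta.
$$

Hence

$$
M\mu(v)P(u|v,a)\lesssim p(u). \tag{9}
$$

**Step 2: concentration.** Define

$$
\zeta(v)=(nM\mu(v))^{-1/2}\quad(v\notin U),\qquad \zeta(u)=\min\{1,(np(u))^{-1/2}\}\quad(u\in U).
$$

We claim that there is a $\Lambda\lesssim1$ for which the following holds with probability at least $1-e^{-H}$. Every pair $(v,a)$ with $v\notin U$ is observed, and

$$
\underline P\le P,\qquad \|P(\cdot|s,a)-\underline P(\cdot|s,a)\|\le\Lambda\zeta(s)\quad\text{for all }s,a, \tag{10}
$$

$$
0\le Q(u,a)-\underline Q(u,a)\le\Lambda\zeta(u)+\xi\quad\text{for all }u\in U\text{ and all }a. \tag{11}
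$$

*Counts.* The runs are independent. In each run, the number of plays of $(v,a)$ lies in $[0,M]$ and has mean at least $M\mu(v)p_0/4$, by (8). Also $n\mu(v)\ge nr\ge(SH)^b/2$. By the multiplicative Chernoff bound, $(v,a)$ is played at least $nM\mu(v)p_0/8$ times, except with probability $e^{-H^2}$.

If $np(u)\ge8H^2$, the same bound gives at least $np(u)/2$ probes of $(u,a)$, except with probability $e^{-H^2}$. The last completed block then has size at least $np(u)/8$. If $np(u)<8H^2$, then $\zeta(u)\ge1/(3H)$, and the upper bounds on the errors in (10) and (11) are trivial.

*Transitions.* The successive outcomes of a pair $(s,a)$ under $\mu$ can be drawn in advance as an i.i.d. sequence. By Hoeffding's inequality, an empirical frequency based on the first $j$ outcomes has error at most $H/\sqrt j$, except with probability $2e^{-2H^2}$. When this holds for all $j$ and all next states, $\underline P\le P$, and a row based on $j$ outcomes misses mass at most $2SH/\sqrt j$.

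*Probes.* A probe of $(u,a)$ is an episode of an $H$-step MDP in which every first action acts as $a$. The optimal value of this MDP lies in $[Q(u,a)-\xi,\,Q(u,a)]$. The sequence of probes can also be drawn in advance. Apply the cited theorem with $p=e^{-H^2}$, and Azuma's inequality to the realized returns. The mean return of a block of size $m\le n$ is then within $SH^4/\sqrt m$ of the optimal value, except with probability $3e^{-H^2}$.

There are $e^{\mathcal O(H)}$ choices of states, actions, sample sizes and blocks. A union bound proves the claim. We work on this event from now on.

**Step 3: propagating the errors.** Let $V=\max_aQ$ and $\underline V=\max_a\underline Q$. The equation in step 5 of Algorithm 1 is a monotone contraction on nonnegative functions. By (10) and (11), its solution satisfies $0\le\underline Q\le Q$. In particular, $\pi^+\ge p_0$.

Let $D=V-\underline V$ off $U$, and $D=0$ on $U$. Let $f=0$ on $U$, and for $v\notin U$ let

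$$
f(v)=\bar V\Lambda\zeta(v)+\Lambda\max_a\sum_{u\in U}P(u|v,a)\zeta(u).
$$

By (9), each nonzero summand satisfies

$$
P(u|v,a)\zeta(u)\le\sqrt{\frac{P(u|v,a)}{np(u)}}\lesssim\zeta(v).
$$

So $f(v)\lesssim\zeta(v)$. Subtracting the two Bellman equations gives

$$
Q(v,a)-\underline Q(v,a)\le f(v)+\xi+\rho\sum_sP(s|v,a)D(s)\qquad(v\notin U). \tag{12}
$$

Since $D(v)\le Q(v,g(v))-\underline Q(v,g(v))$, we have $D\le f+\xi+\rho GD$ on all of $\mathcal S$. Iterating $H$ times yields

$$
D\le\sum_{k<H}\rho^kG^kf+C\xi.
$$

Insert this in (12), and use $P(\cdot|v,a)\le\Pi(v,\cdot)/p_0$. Together with (11), this gives

$$
\sum_s\mu(s)\max_a(Q-\underline Q)(s,a)\le\Lambda\sum_{u\in U}\mu(u)\zeta(u)+\sum_{v\notin U}\Big(\mu(v)+\frac{w(v)}{p_0}\Big)f(v)+C\xi. \tag{13}
$$

Because $p(u)\ge\mu(u)/2$, the first term on the right is at most

$$
\Lambda S\sqrt{2\tau/n}\lesssim\sqrt{r/n}\lesssim(SH)^{-b/2}r.
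$$

For $v\notin U$ we have both $\mu(v)\ge r$ and $\mu(v)\ge\sigma-r$. Hence $\mu(v)\ge(r\vee\sigma)/2$. By Lemma 3 and $M\ge1/(2\tau)$, the second term satisfies

$$
\sum_{v\notin U}\Big(\mu(v)+\frac{w(v)}{p_0}\Big)f(v)\lesssim\sum_{v\notin U}\frac{\mu(v)^{(1-\alpha)/2}}{\sqrt{nM\mu(v)}}\lesssim\sqrt{\frac{r(r\vee\sigma)^{-\alpha}}n}\le(SH)^{-b/2}r.
$$

By (6), the third term is at most $Cr/H$.

Choose $b$ large enough to absorb the hidden factors. The Lipschitz property of the softmax then turns (13) into $\|\pi^+-\pi_\mu\|_\mu\le\delta$. The same estimates give $\Lambda\sum_s\mu(s)\zeta(s)\le\delta$. By (10), this implies $\|\underline\mu\|\ge1-\delta$ and

$$
(1-\delta)\mu^+\le\underline\mu\le\mu P_{\pi^+,\mu}. \tag{14}
$$

**Step 4: closing the induction.** By (14), $\|\mu^+-\mu P_{\pi^+,\mu}\|\le2\delta$. Therefore $\|\mu^+-\Gamma(\mu)\|\le3\delta$, and

$$
\|\mu^+-\mu^*\|\le dr+3\delta\le\kappa r.
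$$

Since $\|\mu^+-\mu\|\le2r$ and $\kappa\ge1/2$,

$$
\|\pi^+-\pi_{\mu^+}\|_{\mu^+}\le\delta+(2+L)\|\mu^+-\mu\|\le(5+2L)r\le(10+4L)\kappa r.
$$

So $(\mu^+,\pi^+)$ is $\kappa r$-accurate. The next prefix ends in the law $\nu P_{\pi^+,\mu}$, so (14) also gives the second half of (7). A union bound over the $I\le H$ stages completes the proof. ∎

### A.7 Proof of Theorem 2

We assemble the single path from independent copies and then count episodes.

Generate in advance one complete, independent execution of each copy, with every episode starting at its root. At each episode boundary, append the next unused episode of the copy rooted at the current state. By the Markov property, the resulting path has the law of the single-path algorithm. Each copy has a bounded number of episodes, each of bounded length, so some copy finishes. Use fresh randomness from then on.

By Lemma 5 and (6), all pairs in all copies are accurate with probability at least $1-\epsilon/16$. The loss per step is at most $4$. The complementary event therefore contributes at most $\epsilon T/4$.

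Consider an episode of a stage whose pair is accurate. Its prefix and its probe together cost at most $8H$. Its remaining steps exist only if $r\le\theta^2$. By Lemma 4(iii), their expected cost is at most

$$
\sum_{t<M}(2\kappa^t+Cr/\theta)\le C.
$$

Stage $i$ has at most $(1+SA)n_i$ episodes, where $n_i$ is its value of $n$. For $i<I$ we have $r_i>\epsilon\theta^2$. Summing over all copies and stages, the expected loss of these episodes is at most

$$
CH\cdot S\sum_{i<I}(1+SA)n_i\lesssim\epsilon^{-1}(\epsilon\vee\sigma)^{-\alpha}.
$$

Finally, the learner plays an $r_I$-accurate pair with $r_I\le\epsilon\theta^2$. By Lemma 4(iii), this costs at most $C+C\epsilon\theta T\le C+\epsilon T/4$. Adding the three contributions proves the theorem. ∎

### A.8 Proof of Corollary 1

By Theorem 2, $\mathcal R_T\le\epsilon T$ as soon as

$$
T\ge2C\big(S\log(2S/\epsilon)\big)^{b'}\epsilon^{-2}(\epsilon\vee\sigma)^{-\alpha}.
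$$

Theorem 1 supplies the matching lower bounds. For $\sigma=0$, the displayed bound admits every $p>2+\alpha$. Theorem 1 with $S=\lceil C\log(1/\epsilon)\rceil$ excludes every $p<2+\alpha$. ∎
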